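# A Short Proof of the Einmahl–Ruymgaart Moment Bounds for the Modulus of Continuity of Poisson and Empirical Processes

Claude

*Autonomous unpublished manuscript*

*Abstract.* Consider the multiparameter Poisson and empirical processes with uniform marginals and (expected) sample size $n$. We show, by one elementary and self-contained argument for both, that the $\nu$th moment of the modulus of continuity at mesh $1/m$ has exact order $(m^{-1}\log m)^{\nu/2}$ when $m\geqslant2$ and $m\log m=O(n)$. This contains the theorem of Einmahl and Ruymgaart, who assume $n\geqslant m^{1+2\delta}$ for a fixed $\delta>0$.

*AMS subject classifications:* Primary 60G17, Secondary 60E15, 62G30.

*Keywords and phrases:* Poisson process, empirical process, modulus of continuity, change of measure.

## 1. Introduction and Main Result

In Einmahl and Ruymgaart [5] the moments of the modulus of continuity of multiparameter Poisson and empirical processes are determined up to constant factors, a problem arising from Silverman [15]. Their upper bound rests on an exponential maximal inequality of Ruymgaart and Wellner [13], and their lower bound on tail estimates obtained from Stirling's formula. Both are first derived for the Poisson process. A comparison lemma from [13] and an inequality of Mallows [9] then carry them over to the empirical process. Further exponential inequalities for the empirical modulus can be found in Einmahl [4, Inequality 5.3], Segers [14, Proposition A.1], and Bücher, Choi, Effertz, and Volgushev [2, Lemma B.3]; these are estimates from above only.

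The proof in this note uses none of these results and treats the two processes at once. Its main point is the lower bound, which needs no tail estimate: we move a little mass into a randomly chosen slab and apply the Cauchy–Schwarz inequality. The upper bound takes one union bound and a telescoping sum. After fixing the notation we state the theorem. Section 2 contains the whole proof, and Section 3 discusses the origin of the ideas and the condition on $n$.

Let $X_1,X_2,\ldots$ be independent with d.f. $F\in\mathscr F$, where $\mathscr F$ consists of the d.f.'s on $[0,1]^d$ with Uniform$(0,1)$ marginals. For $n\in\mathbb N$ let $N$ be *either* the constant $n$ *or* a Poisson$(n)$ variable independent of the $X_i$. Ordering vectors coordinatewise, put

$$S(t)=\#\{i\leqslant N: X_i\leqslant t\},\qquad \Lambda(t)=n^{-1/2}\bigl(S(t)-nF(t)\bigr),\qquad t\in[0,1]^d. \tag{1.1}$$

In the first case $\Lambda$ is the empirical process $U_n$. In the second case $S$ is a Poisson process with mean function $nF$, and $\Lambda$ is its standardization $Z_n$. We write $S\{A\}$, $F\{A\}$, and $\Lambda\{A\}$ for the corresponding (signed) measures of a Borel set $A$.

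Let $\mathscr P_m$ be the partition of $(0,1]^d$ into the $m^d$ cells $\prod_{j=1}^d((k_j-1)/m,\,k_j/m]$, and define

$$M(\Lambda;m)=\max_{R\in\mathscr P_m}\ \sup_{s,t\in R}|\Lambda(s)-\Lambda(t)|. \tag{1.2}$$

By right continuity the supremum may be restricted to rational points, so it is measurable.

**Theorem 1.1.** *Let $d,\nu\in\mathbb N$ and $K\geqslant1$. There are constants $0<C_1\leqslant C_2<\infty$, depending only on $d,\nu,K$, such that both for $\Lambda=Z_n$ and for $\Lambda=U_n$,*

$$C_1\left(\frac{\log m}{m}\right)^{\nu/2}\leqslant \mathscr E M^\nu(\Lambda;m)\leqslant C_2\left(\frac{\log m}{m}\right)^{\nu/2} \tag{1.3}$$

*whenever $F\in\mathscr F$, $m\geqslant2$, and $m\log m\leqslant Kn$. In particular, given $\delta\in(0,\frac12)$, (1.3) holds for all $F\in\mathscr F$, $m\geqslant 2$, and $n\geqslant m^{1+2\delta}$, with constants depending only on $d,\nu,\delta$.*

The last assertion is Theorem 1.1 of [5]. It follows from the first with $K=1/(2\delta)$, because $\log m\leqslant m^{2\delta}/(2\delta)$.

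## 2. Proof of the Theorem

Write $M=M(\Lambda;m)$ and $\rho_q=(q^{-1}\log q)^{1/2}$. Both bounds come from the following fact. *For every bounded measurable $g\geqslant-1$,*

$$\mathscr E\prod_{i\leqslant N}\bigl(1+g(X_i)\bigr)=\mathscr E\Bigl(1+\int g\,dF\Bigr)^N\leqslant\exp\Bigl(n\int g\,dF\Bigr). \tag{2.1}$$

The last step is an equality for Poisson $N$, and follows from $1+x\leqslant e^x$ for $N=n$. From now on the two cases need not be distinguished.

*Proof of the Upper Bound.* Call an integer $q\geqslant2$ *admissible* if $q\log q\leqslant Kn$. A *$q$-step* is a pair $(s,t)$ of points of the grid $\{0,1/q,\ldots,1\}^d$ with $0\leqslant t_j-s_j\leqslant1/q$ for all $j$. There are $(2q+1)^d\leqslant q^{3d}$ such pairs. Put

$$\xi=\max_{q\text{ admissible}}\ \ \max_{q\text{-steps }(s,t)}\ |\Lambda(t)-\Lambda(s)|/\rho_q .$$

For a $q$-step we have $\Lambda(t)-\Lambda(s)=\Lambda\{A\}$ with $A=[0,t]\setminus[0,s]$, and $F\{A\}\leqslant d/q$ since the marginals are uniform. Apply (2.1) to $g=(e^v-1)1_A$ with $v=\pm(q\log q/n)^{1/2}$. As $e^v-1-v\leqslant v^2e^{|v|}$, we find for admissible $q$ that

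$$\mathscr E\,q^{\pm\Lambda\{A\}/\rho_q}=\mathscr E\,e^{v(S\{A\}-nF\{A\})}\leqslant\exp\bigl(nF\{A\}(e^v-1-v)\bigr)\leqslant q^{a},\qquad a=de^{\sqrt K}.$$

Markov's inequality and a union bound give

$$P(\xi>a+3d+3+x)\leqslant\sum_{q\geqslant2}2q^{-3-x}\leqslant2^{-x},\qquad x\geqslant0. \tag{2.2}$$

It remains to bound $M$ pathwise in terms of $\xi$. Let $q=2^rm$ be the last admissible term of the sequence $m,2m,4m,\ldots$. Then $n\leqslant Kn<2q\log 2q\leqslant4q\log q$, so $n^{1/2}/q\leqslant2\rho_q$.

Given $t\in(0,1]^d$, let $t^{(i)}$ be the upper corner of the cell of $\mathscr P_{2^im}$ containing $t$, and let $s$ be the lower corner of the cell of $\mathscr P_q$ containing $t$. Then $(t^{(i)},t^{(i-1)})$ is a $2^im$-step for $1\leqslant i\leqslant r$, and $(s,t^{(r)})$ is a $q$-step. Since $s\leqslant t\leqslant t^{(r)}$ and both $S$ and $F$ are nondecreasing,

$$-\frac{dn^{1/2}}q\leqslant\Lambda(t^{(r)})-\Lambda(t)\leqslant\frac{S(t^{(r)})-S(s)}{n^{1/2}}\leqslant\Lambda(t^{(r)})-\Lambda(s)+\frac{dn^{1/2}}q .$$

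Hence $|\Lambda(t^{(r)})-\Lambda(t)|\leqslant(\xi+2d)\rho_q$. From $2^im\leqslant m^{i+1}$ we get $\rho_{2^im}\leqslant((i+1)2^{-i})^{1/2}\rho_m\leqslant\rho_m$. Telescoping therefore yields

$$|\Lambda(t)-\Lambda(t^{(0)})|\leqslant(\xi+2d)\rho_q+\xi\sum_{i=1}^r\rho_{2^im}\leqslant b\,(\xi+2d)\rho_m,$$

where $b=\sum_{i\geqslant0}((i+1)2^{-i})^{1/2}<\infty$. All points of a cell of $\mathscr P_m$ have the same $t^{(0)}$, so that

$$M\leqslant2b\,(\xi+2d)\,\rho_m. \tag{2.3}$$

By (2.2), $\mathscr E(\xi+2d)^\nu$ is bounded in terms of $d,\nu,K$. This proves the upper bound.

*Proof of the Lower Bound.* For $1\leqslant k\leqslant m$ consider the slab $B_k=\{x\in[0,1]^d:(k-1)/m<x_1\leqslant k/m\}$, which has $F\{B_k\}=1/m$. For $(k-1)/m<y\leqslant k/m$ the points $(y,1,\ldots,1)$ and $(k/m,1,\ldots,1)$ lie in the same cell of $\mathscr P_m$. Letting $y\downarrow(k-1)/m$ shows that

$$M\geqslant\Lambda\{B_k\},\qquad 1\leqslant k\leqslant m. \tag{2.4}$$

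Let $u=(m\log m/n)^{1/2}$, note that $u\leqslant m$, and put

$$h_k=u\Bigl(1_{B_k}-\frac1m\Bigr),\qquad L_k=\prod_{i\leqslant N}\bigl(1+h_k(X_i)\bigr),\qquad L=\frac1m\sum_{k=1}^mL_k .$$

Since $h_k\geqslant-1$ and $\int h_k\,dF=0$, each $L_k$ is a probability density. Under $L_k\,dP$ the law of $N$ is unchanged, and given $N$ the vectors $X_1,\ldots,X_N$ have law $(1+h_k)\,dF$. As $\mathscr EN=n$, it follows that

$$\mathscr E\bigl(L_k\Lambda\{B_k\}\bigr)=n^{1/2}\int_{B_k}h_k\,dF=\frac{n^{1/2}u}{m}\Bigl(1-\frac1m\Bigr)\geqslant\frac{\rho_m}2 . \tag{2.5}$$

Next, (2.1) with $1+g=(1+h_k)(1+h_l)$ gives $\mathscr E(L_kL_l)\leqslant\exp(n\int h_kh_l\,dF)$. The integral equals $-u^2/m^2$ for $k\neq l$ and is at most $u^2/m$ for $k=l$. Thus

$$\mathscr E(L_kL_l)\leqslant1\quad(k\neq l),\qquad \mathscr EL_k^2\leqslant m,\qquad\text{and so}\qquad\mathscr EL^2\leqslant2. \tag{2.6}$$

By (2.4)–(2.6) and the Cauchy–Schwarz inequality,

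$$\frac{\rho_m}2\leqslant\frac1m\sum_{k=1}^m\mathscr E\bigl(L_k\Lambda\{B_k\}\bigr)\leqslant\mathscr E(LM)\leqslant(2\,\mathscr EM^2)^{1/2}. \tag{2.7}$$

For $\nu\geqslant2$ Jensen's inequality now gives $\mathscr EM^\nu\geqslant8^{-\nu/2}\rho_m^\nu$. For $\nu=1$ we use Cauchy–Schwarz once more, together with the upper bound for the third moment:

$$\mathscr EM\geqslant\frac{(\mathscr EM^2)^2}{\mathscr EM^3}\geqslant\frac{\rho_m}{64\,C_2(d,3,K)} .$$

The theorem is proved for both processes. ∎

## 3. Some Comments

The individual devices in Section 2 are classical. The upper bound is the dyadic chaining of Kolmogorov and of Lévy [8], with the last step made by monotonicity as in the Glivenko–Cantelli theorem. A related argument, for empirical processes of mixing sequences and Hölder exponents below $\frac12$, appears in Berghaus, Bücher, and Volgushev [1]. Here the chain is stopped where $q\log q$ reaches the order $n$. Up to that point one Gaussian-type estimate covers every step, and at that point the error $n^{1/2}/q$ is already of order $\rho_q$. This is why no maximal inequality, symmetrization, or independence of increments is required.

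The reduction (2.4) to slabs is taken from [5]. Inequality (2.7) is of the type introduced by Hammersley [6] and by Chapman and Robbins [3], and bounding the second moment of an averaged likelihood ratio is standard in minimax testing; see Ingster and Suslina [7]. The passage to $\nu=1$ is the interpolation familiar from proofs of Khinchine's inequality. Statistical arguments have recently been used to bound expected suprema from below by Zadik [16] and by Pathak and Zhivotovskiy [11]. They treat Gaussian laws and laws whose translates have finite relative entropy, which excludes counts. Lower bounds for maxima of counts are usually derived from tail estimates, as in [5] or Orabona and Pál [10]. Planted balls-in-bins models are studied, for another purpose, in Perkins [12]. We know of no earlier use of (2.7) for the present problem. It replaces the Poisson and binomial tail estimates, Mallows' inequality, and the subsequent integrations in [5], and small values of $m$ need no separate treatment.

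The proof gives somewhat more than was stated. For $\nu\geqslant2$ the lower bound holds for *all* $n\geqslant1$ and $m\geqslant2$, with $C_1=8^{-\nu/2}$ in every dimension. Moreover $\xi$ does not depend on $m$, so (2.2) and (2.3) give an exponential tail bound for the maximum of $M(\Lambda;m)/\rho_m$ over all admissible $m$.

Finally, the same change of measure shows that *for $\nu\geqslant3$ the upper bound in (1.3) can hold with a fixed constant only if $\kappa=m\log m/n$ stays bounded.* For $\kappa\geqslant2$ take instead $u=(\kappa/2)^{2/3}-1$, which lies in $[0,m]$ because $\kappa\leqslant m^{3/2}$. We still have $\mathscr E(L_kL_l)\leqslant1$ for $k\ne l$, and (2.1) gives $\mathscr EL_k^{3/2}\leqslant\exp(n(1+u)^{3/2}/m)=m^{1/2}$. By subadditivity of the square root and Jensen's inequality under $L_k\,dP$,

$$\mathscr E(L_kL^{1/2})\leqslant m^{-1/2}\,\mathscr EL_k^{3/2}+\Bigl(\frac1m\sum_{l\neq k}\mathscr E(L_kL_l)\Bigr)^{1/2}\leqslant2 .$$

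Averaging over $k$ gives $\mathscr EL^{3/2}\leqslant2$. Hölder's inequality, (2.4), and the equalities in (2.5) then yield

$$2^{2/3}(\mathscr EM^3)^{1/3}\geqslant\mathscr E(LM)\geqslant\frac{n^{1/2}u}{2m}=\frac{(\kappa/2)^{2/3}-1}{2\kappa^{1/2}}\,\rho_m , \tag{3.1}$$

and the factor in front of $\rho_m$ tends to infinity with $\kappa$.
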